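# Affine Scaling for Increasing Concave Diversity Measures: Hölder Continuity, Linear Convergence, and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

*The unit-step affine scaling (FOCUSS) iteration for sparse solutions of $Ax=b$ is analyzed for diversity measures that are concave and strictly increasing in $|x|$. If the measure is separable, or Hölder continuous on bounded sets, the iterates converge R-linearly for every consistent system and every feasible start. No smoothness, strict concavity, Łojasiewicz inequality, or nondegeneracy is assumed. For a modulus of continuity of order $(\log 1/t)^{-a}$, convergence still holds when $a>1$ and can fail when $a<1$. For analytic measures, separable or not, that satisfy a regularity condition at the boundary of the orthant, the limit is a local minimizer for almost every initial vector in $\mathsf R^n$. That minimizer is a basic solution if the measure is strictly concave.*

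**Keywords:** Sparse Basis Selection; Diversity Measures; Concave Minimization; Affine Scaling; FOCUSS; Linear Convergence.

# 1 INTRODUCTION

Representing a signal by a few columns of a dictionary amounts to finding a solution with few nonzero entries of

$$Ax=b, \tag{1}$$

where $A$ is $m\times n$ of rank $m$ and $b\ne0$. We write $LV(A,b)$ for the solution set. A solution is *basic* if the columns it uses are linearly independent; this includes degenerate solutions with fewer than $m$ nonzero entries. One way to seek basic solutions is to minimize a concave diversity measure $d$ over $LV(A,b)$ by the FOCUSS iteration [6, 15],

$$x_{k+1}=\Pi^{-1}(x_k)A^T\big(A\Pi^{-1}(x_k)A^T\big)^{-1}b. \tag{2}$$

The diagonal matrix $\Pi(x)$ is determined, up to a positive factor, by $\nabla d(x)=\Pi(x)x$.

Kreutz-Delgado and Rao [8] treated (2) for a whole class of measures at once. Their main result, Theorem 17, assumes that $d$ is sign and permutation invariant and strictly concave on the positive orthant, with $\Pi>0$ and compact sublevel sets. It asserts descent and convergence to a sparse local minimizer from every feasible start, and gives no rate. The assertion of local minimality needs a qualification. For $A=(1,1)$, $b=2$ and $d(x)=|x[1]|^{1/2}+|x[2]|^{1/2}$, the point $(1,1)$ is fixed by (2) and is a strict local maximizer.

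This paper strengthens that theorem in three ways.

1. For concave, strictly increasing measures that are separable or Hölder continuous on bounded sets, the iterates converge R-linearly from every feasible start (Theorem 1). Strict concavity, permutation invariance and differentiability are dropped, and no further assumption is made on $A$ or $b$.
2. On the scale of moduli of continuity $(\log 1/t)^{-a}$, the critical exponent for convergence is $a=1$ (Theorems 1 and 2). The endpoint itself is not decided.
3. For analytic measures with regular boundary behavior, the limit is a local minimizer for almost every $x_0\in\mathsf R^n$, and this minimizer is basic under strict concavity (Theorem 3).

Most later work on (2) concerns particular measures or modified algorithms. Convergence and rates for the $\ell_p$ measures are studied in [21], under additional assumptions on the data. For smoothed iterations, a null space property gives local rates [5, 1] and global linear rates for the $\ell_1$ and nuclear norms [10, 9]. Straszak and Vishnoi [16] prove convergence of a damped $\ell_1$ iteration. Their Conjecture 3.2, on the undamped iteration, is the special case $d=\|\cdot\|_1$ of Theorem 3; our concern here is the general measure.

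General reweighting schemes are usually analyzed through the Kurdyka–Łojasiewicz inequality [14], and the resulting rate depends on its exponent [20]. Convergence to local minimizers from almost every start is proved in [2] for damped reweighting methods under a strict saddle assumption.

The closest precedents for Theorem 1 concern interior affine scaling. Tseng and Luo [17] obtain linear convergence for linear programs without nondegeneracy. Monteiro and Wang [13] obtain it for a trust region method with convex or concave objectives whose Hessians satisfy an invariance condition. We follow the same plan of bounding the remaining decrease by the current decrease. The new points are that concavity supplies this bound without any Hessian condition, and that a counting argument controls unbounded slopes. We know of no earlier linear rate for (2) in this generality.

Section 2 defines the measures and collects uniform bounds. Section 3 treats convergence from every start, and Section 4 treats local optimality. Section 5 concludes. Two longer proofs are given in the appendix.

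# 2 DIVERSITY MEASURES AND THE AFFINE SCALING ITERATION

We write $x[i]$ for a component, $x[S]$ for a subvector, and $\|\cdot\|$ for the maximum norm. Absolute values, products and quotients of vectors are taken componentwise. The closed positive orthant is $\mathcal Q_1$, the nullspace of $A$ is $\mathcal N(A)$, and the range of $A^T$ is $\mathcal R$. We allow $m=n$.

A sequence converges *geometrically*, or R-linearly, if its error is $O(\rho^k)$ for some $\rho<1$. The constants $C$ and $\rho<1$ may increase from line to line.

A *cell* is the set of all points of $LV(A,b)$ with a given sign vector $\sigma\in\{-1,0,1\}^n$. There are finitely many cells, and each is convex and open in its affine hull. The one-point cells are exactly the basic solutions.

## 2.1 Admissible Measures

**Definition 1** (Admissible Measure) *A measure is* admissible *if*

$$d(x)=\sum_{i=1}^n g_i(|x[i]|)+f(|x|), \tag{3}$$

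*where*

- *each $g_i:(0,\infty)\to\mathsf R$ is concave and nondecreasing, with $g_i(0)=g_i(0+)\ge-\infty$;*
- *$f:\mathcal Q_1\to\mathsf R$ is continuous, concave, and nondecreasing in each variable;*
- *for each $i$, either $g_i$ is strictly increasing or $f$ is strictly increasing in its $i$th variable.*

Every continuous measure covered by [8, Theorem 17] is admissible with $g_i=0$. Indeed, a concave function that is not strictly increasing along a coordinate ray has an unbounded sublevel set.

The choice $f=0$ gives the separable measures, including the Gaussian entropy $\sum_i\log|x[i]|^2$ and $\operatorname{sgn}(p)\sum_i|x[i]|^p$ for $0\ne p\le1$. A nonsmooth, nonseparable example is $\sum_i c_i|x|_{\lfloor i\rfloor}$ with $0<c_1<\dots<c_n$, where $|x|_{\lfloor1\rfloor}\ge\dots\ge|x|_{\lfloor n\rfloor}$ is the decreasing rearrangement.

On a cell with support $S$, let $d_S$ denote (3) with the sum restricted to $S$. This function is finite and concave on the cell. It differs from $d$ there by a constant whenever $d$ is finite.

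## 2.2 The Iteration

Let $x_k$ have support $S$, and put $u_k=|x_k|$. Choose any supergradient at $u_k$ of the restriction of $f$ to the variables in $S$. For $i\in S$, add to its $i$th entry any supergradient of $g_i$ at $u_k[i]$, and call the sum $\gamma_k[i]$. With $w_k[i]=u_k[i]/\gamma_k[i]$, define

$$x_{k+1}=\arg\min\Big\{\sum_{i\in S}\frac{x[i]^2}{w_k[i]}\;:\;Ax=b,\ \ x[i]=0\text{ for }i\notin S\Big\}. \tag{4}$$

A *start* is any $x_0$ for which (4) is feasible. Every feasible vector is a start, as is every vector without zero entries.

If $x_k$ has no zero entries and $W_k=\operatorname{diag}(w_k)$, then

$$x_{k+1}=W_ks_k,\qquad s_k=A^T(AW_kA^T)^{-1}b\in\mathcal R. \tag{5}$$

For differentiable $d$ this is (2).

## 2.3 Uniform Bounds

For $w>0$, put $W=\operatorname{diag}(w)$ and

$$A_w^+=WA^T(AWA^T)^{-1},\qquad x(w)=A_w^+b,\qquad P_w=I-A_w^+A.$$

The matrix $P_w$ projects onto $\mathcal N(A)$ along $W\mathcal R$. It is an orthogonal projection for the inner product $h^TW^{-1}h'$, so $P_wW$ is symmetric. Its transpose projects onto $W^{-1}\mathcal N(A)$ along $\mathcal R$.

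The following consequence of the Cauchy–Binet formula is classical.

**Lemma 1** (Bounded Projections [3, 19]) *The matrix $A_w^+$ is a convex combination of the inverses of the nonsingular $m\times m$ submatrices $A_B$, each padded with zero rows. The coefficients are proportional to $\det(A_B)^2\prod_{i\in B}w[i]$. Hence $x(w)$ lies in the convex hull of the basic solutions, and $P_w$ is bounded uniformly in $w$.*

The next lemma is the counterpart, for admissible measures, of the $\ell_1$ bound in [16, Corollary 5.5].

**Lemma 2** (Bounded Multipliers) *Let $d$ be admissible, and let $x_k$ range over a bounded set of feasible points without zero entries. There are $c,\beta>0$ such that $\gamma_k[i]\ge c$ and $\|s_k\|\le\beta$. In particular, $u_{k+1}[i]\le\beta u_k[i]/\gamma_k[i]$.*

**Proof.** The number $\gamma_k[i]$ is at least the increase of $g_i(u[i])+f(u)$ when $u_k[i]$ is increased by one. Concavity of $g_i$, continuity of $f$ and strict monotonicity bound this increase below by some $c>0$. Similarly, decreasing $u_k[i]$ by $\tau/2$ shows that $\gamma_k[i]\le C(\tau)$ whenever $u_k[i]\ge\tau$.

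If $b\notin\operatorname{range}A_H$, then $b$ has positive distance from that range. So there is $\tau>0$ such that, for every such index set $H$, every feasible vector has an entry of modulus at least $\tau$ outside $H$. Therefore $H=\{i:u_k[i]\ge\tau\}$ supports a solution $v_H$ of (1), which we fix once for each $H$. The vectors $W_k^{-1}v_H$ are bounded, and

$$s_k=(I-P_{w_k}^T)W_k^{-1}v_H.$$

Now apply Lemma 1. ■

# 3 CONVERGENCE FROM EVERY START

We first prove an estimate for a perturbed form of (5), and then derive the convergence theorem. An example shows that some quantitative continuity is necessary.

## 3.1 A Perturbed Iteration

The perturbations allowed below serve two purposes. They absorb the singular terms $g_i$, and they let us reuse the estimate on a subproblem in Section 4.

**Lemma 3** (Decay of the Steps) *Let $D:\mathcal Q_1\to\mathsf R$ be continuous, concave and nondecreasing. Let $x_k\in LV(A,b)$ and $s_k\in\mathcal R$ be bounded sequences with $u_k=|x_k|>0$, and let $\gamma_k$ be a supergradient of $D$ at $u_k$. Suppose that, for some index set $Z$ and some $c>0$,*

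$$u_{k+1}[i]\le u_k[i]=O(\rho^k)\qquad(i\in Z), \tag{6}$$

$$\gamma_k[i]\ge c,\qquad \frac{\gamma_k[i]\,x_{k+1}[i]}{u_k[i]}=s_k[i]+O(\rho^k)\qquad(i\notin Z). \tag{7}$$

*Let $\omega$ be the modulus of continuity of $D$ on a cube $[0,R]^n$ containing all $u_k$. Then, for some $q<1$,*

$$\sum_{l\ge k}\|x_{l+1}-x_l\|^2=O\big(q^k+\omega(q^k)\big). \tag{8}$$

*Moreover, each limit point of $x_k$ maximizes $D(|x|)$ over its cell.*

**Proof.** *Descent.* Put

$$\delta_k^2=\sum_{i\notin Z}\gamma_k[i]\,\frac{(x_{k+1}[i]-x_k[i])^2}{u_k[i]}.$$

For real numbers $y\ne0$ and $y'$,

$$|y'|-|y|\le\frac{y'^2-y^2}{2|y|}=\frac{y'(y'-y)}{|y|}-\frac{(y'-y)^2}{2|y|}.$$

Insert this in $D(u_{k+1})-D(u_k)\le\gamma_k^T(u_{k+1}-u_k)$. The terms indexed by $Z$ are nonpositive, since $\gamma_k\ge0$. Using (6), (7) and $s_k^T(x_{k+1}-x_k)=0$, we get

$$D(u_{k+1})-D(u_k)\le\sum_{i\notin Z}s_k[i]\big(x_{k+1}[i]-x_k[i]\big)-\tfrac12\delta_k^2+O(\rho^k)=-\tfrac12\delta_k^2+O(\rho^k).$$

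For large $C_0$, the sequence $D(u_k)+C_0\rho^k$ therefore decreases to a limit $D^*$, and $E_k=D(u_k)+C_0\rho^k-D^*$ satisfies

$$\eta_k:=E_k-E_{k+1}\ge\tfrac12\delta_k^2+\rho^k. \tag{9}$$

In particular $\|x_{k+1}-x_k\|^2=O(\eta_k)$, so the left side of (8) is $O(E_k)$.

*An error bound.* Let $\beta\ge c$ bound the modulus of the quotient in (7), and put $\Lambda=\beta/c$. Call $i\notin Z$ *steep* at time $k$ if $\gamma_k[i]>\beta(2\Lambda^2)^{2n}$. For $i\notin Z$,

$$\frac{u_{k+1}[i]}{u_k[i]}\le\Lambda\ \text{ always},\qquad \frac{u_{k+1}[i]}{u_k[i]}\le(2\Lambda^2)^{-2n}\ \text{ if $i$ is steep}. \tag{10}$$

Let $Y_k$ consist of $Z$ and the indices steep at time $k$. We claim that, for some $C_1>1$ and all $k$,

$$E_k\le C_1\eta_k+\omega\big(\|u_k[Y_k]\|\big). \tag{11}$$

Suppose not. Let $v_k$ be $u_k$ with its entries in $Y_k$ set to zero. Since

$$D(v_k)-D^*\ge E_k-C_0\eta_k-\omega(\|u_k[Y_k]\|),$$

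there is a subsequence along which

$$(D(v_k)-D^*)/\eta_k\to\infty. \tag{12}$$

Refine it so that $Y_k=Y$ and $\operatorname{sgn}x_k=\sigma$ are constant, $x_k\to\hat x$, $s_k\to\hat s$, and $\gamma_k[i]\to\hat\gamma[i]$ for $i\notin Y$.

Let $v\in\mathcal Q_1$ vanish on $Y$. In the inequality $D(v)\le D(u_k)+\gamma_k^T(v-u_k)$, the terms indexed by $Y$ are nonpositive. Dropping them and passing to the limit gives

$$D(v)\le D^*+\sum_{i\notin Y}\hat\gamma[i]\big(v[i]-|\hat x[i]|\big). \tag{13}$$

Take $v=v_k$ and subtract $\hat s^T(x_k-\hat x)=0$:

$$D(v_k)-D^*\le\sum_{i\notin Y}\big(\sigma[i]\hat\gamma[i]-\hat s[i]\big)\big(x_k[i]-\hat x[i]\big)-\sum_{i\in Y}\hat s[i]\big(x_k[i]-\hat x[i]\big). \tag{14}$$

We check that every index with a nonzero coefficient in (14) has $u_k[i]=O(\eta_k)$ along the subsequence, and hence $\hat x[i]=0$. For $i\in Z$ this follows from (6) and (9). For $i\notin Z$, put $r_k=(x_{k+1}[i]-x_k[i])/u_k[i]$, so that $\delta_k^2\ge c\,u_k[i]r_k^2$. It suffices that $r_k$ stay away from zero. If $i$ is steep, then $|r_k|\ge1/2$ by (10). If $i\notin Y$, then $r_k\to\hat s[i]/\hat\gamma[i]-\sigma[i]$, which is nonzero exactly when the coefficient is nonzero.

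Thus the right side of (14) is $O(\eta_k)$. This contradicts (12) and proves (11).

*Counting steep steps.* Assume $\rho\ge1/2$, and fix a large $K$. Call a time $k\in[K,2K)$ *exceptional* if some index is steep at $k$ and was steep fewer than $K/(2n)$ times before $k$. There are at most $K/2+n$ exceptional times.

At any other time in $[K,2K)$, (10) shows that every steep index satisfies

$$u_k[i]\le u_0[i]\,\Lambda^{2K}(2\Lambda^2)^{-K}=u_0[i]\,2^{-K}.$$

Hence $\|u_k[Y_k]\|\le C\rho^K$. With $\epsilon=\omega(C\rho^K)$, inequality (11) becomes

$$E_{k+1}-\epsilon\le(1-1/C_1)(E_k-\epsilon).$$

At exceptional times $E_k$ still decreases. Therefore

$$E_{2K}\le\omega(C\rho^K)+(1-1/C_1)^{K/2-n}E_0,$$

which gives (8).

*Limit points.* Let $x_k\to\hat x$ and $s_k\to\hat s$ along a subsequence, and let $S$ be the support of $\hat x$. Then $S\cap Z=\emptyset$. Since the steps tend to zero, (7) gives $\gamma_k[i]\to\operatorname{sgn}(\hat x[i])\hat s[i]$ on $S$. The derivation of (13) applies with $Y$ equal to the complement of $S$. For $z$ in the cell of $\hat x$, it yields

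$$D(|z|)\le D^*+\hat s^T(z-\hat x)=D(|\hat x|).\qquad■$$

## 3.2 General Concave Measures

**Theorem 1** (Linear Convergence for Concave Measures) *Let $d$ be admissible. Let $x_k$ be generated by (4) from any start, with any choice of supergradients.*

*(a) The steps tend to zero, and every limit point maximizes $d_S$ over its own cell. If $d_S$ is strictly concave on every cell, then $x_k$ converges.*

*(b) If $f$ has modulus of continuity $O((\log 1/t)^{-a})$ on bounded sets, with $a>1$, then $x_k$ converges to some $x^*$ and $\|x_k-x^*\|=O(k^{-(a-1)/2})$.*

*(c) If $f$ is Hölder continuous on bounded sets, with any positive exponent, then there are $x^*$, $C$ and $\rho<1$ such that*

$$\|x_k-x^*\|\le C\rho^k.$$

*In particular, (c) holds for every separable admissible measure. The constants may depend on the sequence.*

**Proof.** The supports of the iterates can only shrink, so they are eventually constant. Discard finitely many iterates, delete the unused columns, and remove redundant rows. We may then assume that all iterates are feasible and have no zero entries. They are bounded by Lemma 1, so Lemma 2 applies.

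For each $i$ with $g_i'(0+)=\infty$, choose $\tau_i>0$ so that all supergradients of $g_i$ on $(0,\tau_i]$ exceed $2\beta$. Once $u_k[i]\le\tau_i$, this entry is at least halved at every later step. Let $Z$ be the set of indices for which this happens. After discarding finitely many more iterates, (6) holds.

For $i\notin Z$ with $g_i'(0+)=\infty$, we have $u_k[i]>\tau_i$ for all $k$. Let $\tilde g_i$ be $g_i$ with its graph over $[0,\tau_i]$ replaced by a supporting line at $\tau_i$. For the other $i\notin Z$, let $\tilde g_i=g_i$. Each $\tilde g_i$ is concave, nondecreasing and Lipschitz.

By (5), Lemma 3 applies to

$$D(u)=\sum_{i\notin Z}\tilde g_i(u[i])+f(u),$$

with supergradients that agree with $\gamma_k$ outside $Z$. The modulus of $D$ is at most that of $f$ plus $Ct$.

For (a), the steps tend to zero by (8). We have $\tilde g_i\ge g_i$, with equality at every limit point, so the maximality in Lemma 3 passes from $D$ to $d_S$. Under strict concavity there are thus finitely many limit points. A bounded sequence with vanishing steps and finitely many limit points converges.

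For (b), the right side of (8) is $O(k^{-a})$. By the Cauchy–Schwarz inequality,

$$\sum_{k\le l<2k}\|x_{l+1}-x_l\|=O(k^{(1-a)/2}).$$

Summing over dyadic intervals gives the claim.

For (c), the right side of (8) decays geometrically, and hence so do the steps. ■

## 3.3 A Measure for Which the Iterates Oscillate

The bound $a>1$ cannot be lowered past $1$, even for permutation invariant, and hence Schur-concave, measures.

**Theorem 2** (Failure Below the Critical Exponent) *Let $0<a<1$, $A=(1,2,1)$ and $b=1$. There is a permutation invariant admissible measure $d(x)=f(|x|)$, with compact sublevel sets and modulus of continuity $O((\log1/t)^{-a})$ on bounded sets, for which (2) fails to converge from some feasible start. The measure is differentiable at every iterate.*

**Proof.** Put $\psi(t)=(\log1/t)^{-a}$. On $(0,1/e)$ the function $\psi$ increases and $\psi(t)/t$ decreases.

Let $t_0=1/3$, $K_0=1$ and $M_1=100$. For $j\ge1$, choose an integer $K_j\ge10K_{j-1}$ and set

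$$\epsilon_j=1/K_j,\qquad t_j=t_{j-1}M_j^{-K_j},\qquad M_{j+1}=M_j+\epsilon_j/t_j.$$

Since $a<1$, we can take $K_j$ so large that $\epsilon_j\le\psi(t_j)$. Also $M_jt_j\le\epsilon_j$, so $M_{j+1}\le2\psi(t_j)/t_j$. Define

$$\ell_j(u)=e^{(-1)^j\epsilon_j}u_{\lfloor1\rfloor}+2u_{\lfloor2\rfloor}+M_ju_{\lfloor3\rfloor}+4\epsilon_j,\qquad f=\inf_{j\ge1}\ell_j.$$

The three coefficients of $\ell_j$ are increasing and exceed $1/2$. By the rearrangement inequality, $\ell_j$ is a minimum of six affine functions with these coefficients. Hence $f$ is finite, concave and permutation invariant, and increases at rate at least $1/2$ in each variable.

To bound the modulus, let $t_p<t\le t_{p-1}$ with $p\ge2$, and let $u$ lie in a bounded set. With $\mathbf 1=(1,1,1)$, for every $j$ we have

$$\ell_{\min(j,p)}(u+t\mathbf 1)\le\ell_j(u)+C\epsilon_p+2M_pt\le\ell_j(u)+(C+4)\psi(t).$$

Thus $f(u+t\mathbf 1)-f(u)=O(\psi(t))$. Monotonicity gives the stated modulus, and the sublevel sets are compact.

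On the open set $1>u[1]>u[2]>u[3]>0$,

$$\ell_j(u)-\ell_{j+1}(u)=h_j(u)-\epsilon_j\,u[3]/t_j,\qquad 2\epsilon_j<h_j(u)<6\epsilon_j.$$

Here we used $\epsilon_{j+1}\le\epsilon_j/10$ and $|e^{\pm\epsilon}-1|\le1.1\epsilon$ for $\epsilon\le0.1$. Consequently $f=\ell_j$ on the part of this set where $6t_j<u[3]<2t_{j-1}$.

Describe a positive feasible point by $X=x[1]/x[2]$ and $Y=x[3]/x[2]$. If $e\le X\le e^2$ and $M_jt_j\le Y\le t_{j-1}$, then $Y/10<x[3]<Y/4$. So $f=\ell_j$ near $x$, and (5) reads

$$(X,Y)\mapsto\big(e^{-(-1)^j\epsilon_j}X,\;Y/M_j\big).$$

Start from $(X,Y)=(e,t_0)$. By induction, the $j$th phase lasts $K_j$ steps and takes $Y$ from $t_{j-1}$ to $t_j$. It takes $X$ from $e$ to $e^2$ when $j$ is odd, and back to $e$ when $j$ is even. The iterates therefore have two distinct limit points. ■

# 4 LOCAL OPTIMALITY FROM ALMOST EVERY START

A limit in Theorem 1 may fail to be a local minimizer for three reasons. An entry may become exactly zero along the way. An entry may tend to zero although reviving it would decrease $d$. Finally, $d$ may decrease within the cell of the limit. We exclude these in turn.

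## 4.1 Regular Measures

**Definition 2** (Regular Measure) *An admissible measure is* regular *if $f$ is Hölder continuous on bounded sets, $C^2$ on $\mathcal Q_1\setminus\{0\}$, and real analytic on the relative interior of each face of $\mathcal Q_1$ (including $\mathcal Q_1$ itself), and if one of the following holds.*

- Finite slope: *all $g_i$ are zero.*
- Infinite slope: *every $g_i$ is real analytic on $(0,\infty)$, with $g_i'(0+)=\infty$ and $t|g_i''(t)|=O(g_i'(t))$ as $t\to0$.*

Finite-slope examples include $\|x\|_1-\lambda\|x\|_2$ for $0\le\lambda<1$, and $\sum_G\log(\epsilon+\|x[G]\|_1)$ for $\epsilon>0$ and any groups $G$ covering the indices. Infinite-slope examples include the Gaussian entropy and positive combinations of the measures $\operatorname{sgn}(p)\sum_i|x[i]|^p$ with $0\ne p<1$. Adding a finite-slope measure to one of these gives another infinite-slope measure.

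## 4.2 Entries That Vanish Exactly

Some entries vanish after one step from every start. They can be discarded.

**Lemma 4** (Unused Columns) *Let $J$ be the union of the supports of the basic solutions. Every $x(w)$ is supported in $J$, and some $x(w)$ has support exactly $J$. Setting the entries outside $J$ of a feasible vector to zero preserves feasibility.*

**Proof.** The first claim follows from Lemma 1. For $i\in J$, the same lemma expresses $x(w)[i]$ as a rational function whose numerator is a nonzero polynomial. So some $x=x(w)$ has support $J$.

The vectors $s'\in\operatorname{range}A_J^T$ with the signs of $x[J]$ form a nonempty open subset of that range. Given one, choose $w'>0$ with $w'[J]=x[J]/s'$. Then $x$ is optimal for the weights $w'$ among feasible vectors supported in $J$, so $x=x(w')$. Hence $(s',0)=x/w'\in\mathcal R$.

It follows that $A_Jh[J]=0$ for all $h\in\mathcal N(A)$. Apply this to the difference between $x$ and any feasible vector. ■

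Let $T$ denote one step of the iteration. Let $\Omega$ be the union of the bounded cells with full support. The link between bounded cells and weighted least squares is known [7], and the use of Jacobian rank to control exceptional starts appears in work on Weiszfeld's method [4]. Here a degree argument supplies the rank.

**Lemma 5** (Preimages of Null Sets) *Suppose that $J=\{1,\dots,n\}$ and $m<n$. Then $\Omega$ is nonempty and contains every $x(w)$ without zero entries. Let $d$ be admissible and analytic on the open positive orthant, and let $\mathcal E$ be null in $LV(A,b)$. Then $T(x)\notin\mathcal E$ for almost every $x\in\Omega$, and also for almost every $x\in\mathsf R^n$.*

**Proof.** Let $x(w)=Ws$ have sign vector $\sigma$ and no zero entries. A recession direction $h$ of its cell satisfies $\sigma h\ge0$ and $s^Th=0$. Since $\operatorname{sgn}s=\sigma$, we get $h=0$. The cell is therefore bounded, and $\Omega\neq\emptyset$ by Lemma 4.

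Let $\mathcal C\subset\Omega$ be a cell and let $z\in\mathcal C$. By Lemma 2 there is $\Lambda\ge1$ with $|T(x)|\le\Lambda|x|$ on $\mathcal C$. Choose $\epsilon>0$ with $\Lambda\epsilon<\min_i|z[i]|$, and put

$$U=\{x\in\mathcal C:\ \min_i|x[i]|>\epsilon\}.$$

This bounded open subset of $LV(A,b)$ contains $z$, and $T$ is continuous on its closure. At a boundary point $x$, some entry has modulus $\epsilon$. That entry has modulus at most $\Lambda\epsilon$ along the segment from $x$ to $T(x)$, so the segment misses $z$. By homotopy invariance, the Brouwer degree of $T$ on $U$ at $z$ is one. Thus $T(\mathcal C)\supset\mathcal C$.

By Sard's theorem, the derivative of $T|_{\mathcal C}$ has rank $n-m$ somewhere. Since $T$ depends only on $|x|$, the same holds for $T$ on each open orthant of $\mathsf R^n$. On each of these connected sets $T$ is analytic, so it is a submersion into $LV(A,b)$ almost everywhere. Preimages of null sets under submersions are null. ■

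## 4.3 Entries That Vanish in the Limit

In this subsection $d$ is regular, and the iterates are feasible and have no zero entries. By Theorem 1 they converge geometrically to some $x^*$. Let $\sigma$ be its sign vector, $S$ its support, and $N$ the complement of $S$. Put

$$\theta_k[j]=\frac{u_{k+1}[j]}{u_k[j]}=\frac{|s_k[j]|}{\gamma_k[j]}.$$

**Lemma 6** (Strict Complementarity) *In the infinite-slope case, $\theta_k[j]\to0$ for $j\in N$. In the finite-slope case, $s_k$ converges geometrically to some $s^*\in\mathcal R$, and with $\gamma^*=\nabla f(|x^*|)$,*

$$s^*[i]=\sigma[i]\gamma^*[i]\quad(i\in S),\qquad |s^*[j]|<\gamma^*[j]\quad(j\in N). \tag{15}$$

The next lemma plays the role of the stable manifold theorem in [12, 2]. The geometric convergence from Theorem 1 takes the place of a strict saddle assumption.

**Lemma 7** (Null Sets of Limits) *Let $\mathcal F$ be a cell of positive dimension, and let $\mathcal E\subset\mathcal F$ be null in the affine hull of $\mathcal F$. There is a null set $\mathcal E'\subset LV(A,b)$ that is met by every sequence of feasible iterates which has no zero entries and converges to a point of $\mathcal E$.*

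Both lemmas are proved in the appendix.

## 4.4 Convergence to a Sparse Local Minimizer

**Theorem 3** (Local Optimality for Almost Every Start) *Let $d$ be regular. For every system (1) and almost every $x_0\in\mathsf R^n$, the iterates converge geometrically to a local minimizer $x^*$ of $d$ on $LV(A,b)$. If $d_S$ is nonconstant on every cell of positive dimension, this minimizer is a basic solution. The last condition holds in the infinite-slope case, and whenever $d$ is strictly concave on $\mathcal Q_1$.*

**Proof.** By Lemma 4, all iterates after $x_0$ are supported in $J$. By the same lemma and monotonicity of $d$, a local minimizer among feasible vectors supported in $J$ is a local minimizer on $LV(A,b)$. So we work with the reduced system $A_Jx[J]=b$, with redundant rows removed. If it has only one solution, we are done. Otherwise Lemma 5 applies to it.

For each cell of positive dimension, the maximizers of $d_S$ on the cell form a convex set. The boundary of this set, taken in the affine hull of the cell, is null. Apply Lemma 7 to the part of this boundary that lies in the cell. Let $\mathcal E_0$ be a Borel null set containing the resulting sets $\mathcal E'$ and all feasible points with a zero entry.

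Define $\mathcal E_{l+1}=\{x\in\Omega:T(x)\in\mathcal E_l\}$. By Lemma 5, the union $\mathcal E_\infty=\bigcup_{l\ge0}\mathcal E_l$ is null. If $x_1\notin\mathcal E_\infty$, then by induction $x_k\in\Omega\setminus\mathcal E_\infty$ for all $k\ge1$.

Fix nonzero values for the entries of $x_0$ outside $J$. The first step is then the map $T$ of the admissible analytic measure obtained by freezing those entries. Lemma 5 and Fubini's theorem give $x_1\notin\mathcal E_\infty$ for almost every $x_0$.

For such a start, let $\mathcal F$ be the cell of $x^*$. By Theorem 1(a) and the choice of $\mathcal E_0$, either $\mathcal F=\{x^*\}$ or $x^*$ is interior to the set of maximizers of $d_S$ on $\mathcal F$. In both cases $d_S$ is constant near $x^*$ in $\mathcal F$. By analyticity it is constant on $\mathcal F$. This proves the assertion about basic solutions. In the infinite-slope case each $g_i$ is analytic, concave and not affine, so it is strictly concave.

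It remains to compare $x^*$ with nearby points outside $\mathcal F$. If $d(x^*)=-\infty$ there is nothing to prove. Otherwise let $L$ be a linear right inverse of the map $h\mapsto h[N]$ from $\mathcal N(A)$ onto its image. For feasible $x$ near $x^*$, the point $\hat x=x-Lx[N]$ lies in $\mathcal F$, so $d(\hat x)=d(x^*)$.

In the finite-slope case, the mean value theorem, (15), and $s^{*T}Lx[N]=0$ give, as $x\to x^*$,

$$d(x)-d(\hat x)=\sum_{j\in N}\big(\gamma^*[j]\,|x[j]|-s^*[j]\,x[j]\big)+o(\|x[N]\|)\ge0.$$

In the infinite-slope case,

$$d(x)-d(\hat x)\ge\sum_{j\in N}\big(g_j(|x[j]|)-g_j(0)\big)-C\|x[N]\|\ge0$$

near $x^*$, because $g_j'(0+)=\infty$. ■

## 4.5 Discussion

The rates obtained here are asymptotic. Unlike the bounds in [10], they do not give an iteration count in terms of the data. In exchange they require neither smoothing nor a null space property.

The example in the introduction shows that Theorem 3 needs an exceptional set. That set is null in $\mathsf R^n$, where $x_0$ only supplies the first weights. When $J=\{1,\dots,n\}$, the proof also covers almost every feasible start in $\Omega$. We make no such claim for feasible starts in unbounded cells.

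Measures that mix finite and infinite slopes are covered by Theorem 1 but not by Theorem 3. The scale invariant measures of [8] are not increasing, and lie outside both this paper and [8, Theorem 17].

# 5 CONCLUSIONS

For concave, strictly increasing diversity measures, the unit-step affine scaling iteration converges R-linearly as soon as the measure is separable or Hölder continuous on bounded sets. Convergence survives for the modulus $(\log1/t)^{-a}$ when $a>1$ and can fail when $a<1$. For regular measures, almost every start in $\mathsf R^n$ leads to a local minimizer, which is basic under strict concavity. The endpoint $a=1$ remains open, as does the extent to which analyticity can be weakened in Theorem 3.

# APPENDIX

**Proof of Lemma 6.** The infinite-slope case follows from Lemma 2. In the finite-slope case we show that the vanishing entries, once normalized, follow a perturbed form of Lawson's iteration [11], to which Lemma 3 applies. Passing to such a homogeneous subproblem is a familiar device for degenerate affine scaling [18].

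Since $\nabla f$ is Lipschitz near $|x^*|$, we have $\gamma_k\to\gamma^*$ geometrically. Let $G$ be the set of indices $i$ for which $s_k[i]$ converges geometrically. The identity $s_k[i]=\gamma_k[i]x_{k+1}[i]/u_k[i]$ shows that $S\subset G$, with the limits stated in (15). Suppose that the complement $H$ of $G$ is nonempty.

*The subproblem.* Put

$$\mathcal M=\{s[H]:s\in\mathcal R,\ s[G]=0\},\qquad y_k=x_k[H].$$

If $s\in\mathcal R$ vanishes on $G$, then $s^Tx_k=s^Tx^*=0$. Hence $y_k\perp\mathcal M$.

Fix a linear right inverse of the map $s\mapsto s[G]$ from $\mathcal R$ onto its image. Apply it to $s_k[G]$, and let $v_k$ be the $H$ part of the result. Then $v_k$ converges geometrically to some $v$, and $s_k[H]\in v_k+\mathcal M$.

For the rest of this proof, $W_k$ denotes its $H\times H$ block. Let $Q_k$ be the projection onto $W_k^{-1}\mathcal M^\perp$ along $\mathcal M$. By Section 2.3, applied to a matrix with row space $\mathcal M$, the $Q_k$ are bounded and $W_kQ_k$ is symmetric. (If $\mathcal M=\{0\}$, then $Q_k=I$.) Since $W_ks_k[H]=y_{k+1}\perp\mathcal M$,

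$$s_k[H]=Q_kv_k,\qquad y_{k+1}=W_kQ_kv_k. \tag{16}$$

If $v\in\mathcal M$, then $s_k[H]=Q_k(v_k-v)$ tends to zero geometrically, contrary to the definition of $H$. So $v\notin\mathcal M$, and the system

$$y\perp\mathcal M,\qquad v^Ty=1 \tag{17}$$

is consistent, with row space $\mathcal M+\mathsf Rv$.

*Normalization.* Put $\hat y_k=W_kQ_kv$ and

$$e_k=v^T\hat y_k=(Q_kv)^TW_kQ_kv>0.$$

The vector $\hat y_k/e_k$ is the weighted minimum-norm solution of (17). Lemma 1 therefore gives $\|\hat y_k\|\le Ce_k$.

Let $\alpha_k=v^Ty_k$. By (16) and symmetry of $W_kQ_k$,

$$\alpha_{k+1}=v_k^T\hat y_k=e_k\big(1+O(\rho^k)\big).$$

Since $y_k\perp\mathcal M$, we also have

$$|\alpha_k|=|(Q_kv)^Ty_k|\le\sum_{j\in H}\gamma_k[j]\,|\hat y_k[j]|\le Ce_k.$$

Thus, for large $k$, $\alpha_k>0$ and $\kappa_k=\alpha_k/\alpha_{k+1}$ is bounded.

The vectors $z_k=y_k/\alpha_k$ solve (17). From $y_{k+1}=\hat y_k+W_kQ_k(v_k-v)$ we get

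$$\|z_{k+1}\|\le C+C\rho^k\|z_k\|,$$

so they are bounded. Moreover, for $j\in H$,

$$\frac{\gamma^*[j]\,z_{k+1}[j]}{|z_k[j]|}=\frac{\gamma^*[j]}{\gamma_k[j]}\,\kappa_ks_k[j]=\kappa_k(Q_kv)[j]+O(\rho^k). \tag{18}$$

The vectors $\kappa_kQ_kv$ are bounded and lie in the row space of (17). Apply Lemma 3 to (17), with $Z=\emptyset$ and $D(u)=\gamma^*[H]^Tu$. It shows that $z_k$ converges geometrically to a solution $z^*$ of (17), which is necessarily nonzero.

*Conclusion.* On the support of $z^*$, (18) shows that $\kappa_ks_k[j]\to\gamma^*[j]\operatorname{sgn}z^*[j]$ geometrically. Multiply by $z^*[j]$ and sum. Since

$$s_k[H]^Tz^*=v_k^Tz^*=1+O(\rho^k),$$

the numbers $\kappa_k$ converge geometrically to $\gamma^*[H]^T|z^*|>0$. Hence $s_k[j]$ converges geometrically on the support of $z^*$. This contradicts the definition of $H$, so $H$ is empty.

Finally, for $j\in N$, the positive numbers $\theta_k[j]$ converge geometrically to $|s^*[j]|/\gamma^*[j]$. Their partial products tend to zero, because $u_k[j]\to0$. The limit must therefore be less than one. ■

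**Proof of Lemma 7.** Let $\sigma$ and $S$ be the sign vector and support of $\mathcal F$, and let $N$ be the complement of $S$. We consider only sequences of the kind described in the lemma. By Lemma 6, the limit $\theta[j]=\lim_k\theta_k[j]$ exists and is less than one for $j\in N$.

Let $P_k$ be the $N\times N$ block of $P_{w_k}$. Lemma 1 and symmetry of $P_wW$ give

$$|P_w[j,i]|\le C\,w[j]/w[i]. \tag{19}$$

*A product bound.* For each sequence there are rational numbers $\bar\theta[j]>\theta[j]$, and constants $C$ and $\rho<1$, such that

$$\|P_{l-1}\Theta_{l-1}\cdots P_k\Theta_k\|\le C\rho^{l-k}\qquad(l>k) \tag{20}$$

for all diagonal matrices $\Theta_k,\dots,\Theta_{l-1}$ whose $j$th entries have modulus at most $\bar\theta[j]$. In the infinite-slope case $\theta=0$, and it suffices to take $\bar\theta$ small.

In the finite-slope case, $w_{k+1}[j]/w_k[j]\to\theta[j]$ geometrically. If $\theta[j]>0$, then $w_k[j]/\theta[j]^k$ has a finite positive limit $\hat w[j]$. If $\theta[j]=0$, put $\hat w[j]=1$. Split $N$ into blocks $N_1,N_2,\dots$ on which $\theta$ is constant, in strictly decreasing order of $\theta$. Give each block the norm

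$$\|h\|_{(p)}=\Big(\sum_{j\in N_p}h[j]^2/\hat w[j]\Big)^{1/2}.$$

First let $|\Theta[j,j]|\le\theta[j]$. By (19), the blocks of $P_k\Theta$ below the diagonal tend to zero. Those above the diagonal are bounded. Each diagonal block of $P_k$ is a compression of an orthogonal projection for the weights $1/w_k$. So the diagonal blocks of $P_k\Theta$ have norm at most $\max_j\theta[j]+o(1)$, and the one with $\theta=0$, if present, vanishes.

In the norm $\sum_p\kappa^p\|h\|_{(p)}$, with $\kappa$ large, the matrices $P_k\Theta$ are therefore uniform strict contractions for large $k$. Since $P_k$ is bounded, this persists when $\theta$ is replaced by a slightly larger $\bar\theta$. This proves (20).

*Countably many classes.* For a rational vector $\bar\theta$ and an integer $\nu\ge2$, put $\rho=1-1/\nu$. Consider the class of sequences for which

- $\|x_k-x^*\|\le\nu\rho^k$ for all $k$, and $|x^*[i]|\ge1/\nu$ on $S$;
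- (20) holds with $C=\nu$ and this $\rho$;
- $\theta_k[j]\le\bar\theta[j]$ for $j\in N$ and $k\ge\nu$.

Every sequence belongs to such a class. Fix one. From now on the constants, and a large integer $K$, depend only on the class.

Take two sequences $x_k$ and $\tilde x_k$ in the class, and put

$$\Delta_k=x_k-\tilde x_k,\qquad\mu=\sup_{k\ge K}\|\Delta_k\|.$$

For $i\in S$, the quantities $\gamma[i]$, $w[i]$ and $1/w[i]$ are Lipschitz functions of $u$ on bounded subsets of $\{u\in\mathcal Q_1:u[S]\ge1/(4\nu)\}$.

*Differences outside the support.* Subtracting the two copies of (5) gives

$$\Delta_{k+1}=W_k(s_k-\tilde s_k)+(W_k-\tilde W_k)\tilde s_k.$$

Applying $P_{w_k}$, we obtain

$$\Delta_{k+1}=P_{w_k}(W_k-\tilde W_k)\tilde s_k. \tag{21}$$

For $j\in N$, write $w[j]=\phi(u[j],\partial_jf(u))$ with $\phi(t,z)=t/(g_j'(t)+z)$. Since $\partial_z\phi=O(t)$, the mean value theorem gives

$$w_k[j]-\tilde w_k[j]=\xi\,(u_k[j]-\tilde u_k[j])+O(\rho^k\mu),$$

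where $\xi$ is the value of $\partial_t\phi(\cdot,\partial_jf(\tilde u_k))$ at an intermediate point.

In the finite-slope case, $|\xi\tilde s_k[j]|=\tilde\theta_k[j]$. In the infinite-slope case, $|\partial_t\phi|\le C/g_j'(t)$, which tends to zero with $t$. In both cases $|\xi\tilde s_k[j]|\le\bar\theta[j]$ for $k\ge K$.

Also $|u_k[j]-\tilde u_k[j]|\le|\Delta_k[j]|$, and the $N\times S$ block of $P_{w_k}$ is $O(\rho^k)$ by (19). So (21) yields

$$\Delta_{k+1}[N]=P_k\Theta_k\Delta_k[N]+O(\rho^k\mu),$$

with $\Theta_k$ as in (20). Solving this recursion and summing gives

$$\sum_{k\ge K}\|\Delta_k[N]\|\le C\|\Delta_K[N]\|+C\rho^K\mu. \tag{22}$$

*Differences along the cell.* Let $\mathcal V=\{h\in\mathcal N(A):h[N]=0\}$ and $\mathcal H=\{h[N]:h\in\mathcal N(A)\}$. Fix a linear map $L:\mathcal H\to\mathcal N(A)$ with $(Ly)[N]=y$, and write

$$\Delta_k=h_k+L\Delta_k[N],\qquad h_k\in\mathcal V.$$

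For $h\in\mathcal V$, the relation $h^Ts_k=0$ reads

$$\sum_{i\in S}h[i]\,\frac{x_{k+1}[i]-x_k[i]}{w_k[i]}=-\sum_{i\in S}h[i]\sigma[i]\gamma_k[i].$$

Subtract the same relation for $\tilde x_k$, and take $h=h_k$. Let $w^*=\lim w_k$, and put $\langle h,h'\rangle=\sum_{i\in S}h[i]h'[i]/w^*[i]$, with norm $\|\cdot\|_*$. On $S$ we have $1/w_k-1/\tilde w_k=O(\mu)$ and $1/w_k-1/w^*=O(\rho^k)$, while $\tilde x_{k+1}-\tilde x_k=O(\rho^k)$. Therefore

$$\langle h_k,h_{k+1}-h_k\rangle=-\sum_{i\in S}h_k[i]\sigma[i]\big(\gamma_k[i]-\tilde\gamma_k[i]\big)+O(\epsilon_k\|h_k\|_*), \tag{23}$$

where $\epsilon_k=\|\Delta_k[N]\|+\|\Delta_{k+1}[N]\|+\rho^k\mu$.

The point $\hat u=\tilde u_k+\sigma h_k$ differs from $u_k$ by $O(\|\Delta_k[N]\|)=O(\rho^k)$. We may thus replace $\gamma_k[i]$ in (23) by $\gamma[i]$ evaluated at $\hat u$, within the same error. After this replacement the first term on the right is nonnegative, by concavity in the variables of $S$. The Cauchy–Schwarz inequality now gives

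$$\|h_k\|_*\le\|h_{k+1}\|_*+C\epsilon_k. \tag{24}$$

*Conclusion.* Since $h_k\to x^*-\tilde x^*$, summing (24) and using (22) gives

$$\mu\le C\big(\|x^*-\tilde x^*\|+\|\Delta_K[N]\|\big)+C\rho^K\mu.$$

Here $C$ does not depend on $K$. Choose $K$ with $C\rho^K\le1/2$. Then

$$\|x_K-\tilde x_K\|\le2C\big(\|x^*-\tilde x^*\|+\|x_K[N]-\tilde x_K[N]\|\big).$$

Within the class, $x_K$ is therefore a Lipschitz function of the pair $(x^*,x_K[N])\in\mathcal E\times\mathcal H$. This product is a null subset of a space of dimension $\dim\mathcal V+\dim\mathcal H=n-m$. The points $x_K$ consequently form a null subset of $LV(A,b)$. Let $\mathcal E'$ be the union of these sets over all classes. ■
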